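# How Much Asynchronous Objective Sampling Can Asynchronous Block Coordinate Descent Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate descent with a small stepsize tolerates any bounded asynchrony in computations. Under synchronous computations, it also tolerates a fixed amount of drift between agents' samples of a time-varying quadratic objective. We show that these two guarantees do not combine. If agents compute at least once every $B$ ticks, then the largest tolerable relative drift is of exact order $B^{-1/2}$. For problems with condition number at most $\kappa>1$, the tolerance still decays polynomially in $B$, but with an exponent strictly below $1/2$. That exponent is at least $1-\pi/(4\arctan\sqrt\kappa)$, and we prove an upper bound that matches it to first order both as $\kappa\to1$ and as $\kappa\to\infty$.

## I. Introduction

Time-varying optimization problems arise in robotics, power systems, and signal processing [2], and they are often solved by networks of agents without a common clock. Behrendt, Bell, and Hale [1] introduced a model of time-varying quadratic programs (QPs) in which agents sample the objective, compute, and communicate asynchronously. Agents then act on an aggregate matrix whose block rows come from different times, and [1] shows that the aggregate objective can be nonconvex.

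Frequent sampling removes that nonconvexity. It is therefore natural to ask whether the sampling rate can be chosen without regard to how unevenly agents compute. We show that it cannot, and we quantify the tradeoff. Let $\varepsilon$ bound the drift of the Hessian over one sampling interval, relative to the strong convexity constant. The contributions are as follows.

- We prove linear convergence, with constraints and communication delays, when $\varepsilon<2/(1+\sqrt B)$. For each finite condition number we improve the order of this condition by a power of $B$ (Theorem 1).
- We construct problems with arbitrarily small $\varepsilon$ on which the algorithm fails to converge for every sufficiently small stepsize. Their minimizer is constant, their aggregate objective is strongly convex, and their condition number can be arbitrarily close to one (Theorem 2).
- We deduce that the tolerable drift is $\Theta(B^{-1/2})$ in general, and we determine its exponent to first order for well-conditioned and for ill-conditioned problems (Theorem 3).

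For symmetric matrices, convergence for every $B$ is classical [3], [4]. For nonsymmetric matrices, standard guarantees require a weighted diagonal dominance [3], [5]. The closest recent work is by Wang et al. [6], who prove convergence of partially asynchronous gradient play under such a condition. They also give a divergent example with constant update rates, whose matrix has an indefinite symmetric part. Dominance conditions do not depend on $B$, and they fail for many positive definite matrices. Our examples are arbitrarily close to symmetric positive definite matrices, and their instability requires update rates that vary in time. To our knowledge, the dependence of this stability margin on $B$ and $\kappa$ has not been studied.

Several tools have known origins. The treatment of delays follows [3], [4], and the limiting equation with diagonal gains is standard [7]. Lemma 4 uses a variational bound for nonsymmetric operators of the kind in [8], and its use of time-shifted copies is in the spirit of [9]. A similar arctangent governs Hölder regularity for planar elliptic equations [10].

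Section II states the problems, Section III gives the algorithm, Section IV presents the results, Section V evaluates the exponents, and Section VI concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Pi_{\mathcal Z}$ for projection onto $\mathcal Z$. The matrix $P_i$ projects onto agent $i$'s coordinates, and $A^{[i]}$ is the $i$th block row of $A$. Constants $c,C>0$ may change between lines.

## II. Problem Formulation

**Problem 1.** Using $N$ agents that asynchronously sample, compute, and communicate, track
$$x^*(t)=\arg\min_{x\in\mathcal X}\ \tfrac12x^TQ(t)x+r(t)^Tx,\qquad t\in\mathbb R.$$

**Assumption 1.** $Q(t)=Q(t)^T$ and $\xi I\preceq Q(t)\preceq\kappa\xi I$, where $\xi>0$ and $\kappa\in(1,\infty]$.

The value $\kappa=\infty$ prescribes no upper bound, as in [1].

**Assumption 2.** $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, with each $\mathcal X_i$ nonempty, compact, and convex.

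**Assumption 3.** $Q$ and $r$ are Lipschitz in $t$, with constants $L_Q$ and $L_r$.

**Assumption 4.** Each agent's consecutive samples are at most $\Delta$ apart.

We call $\varepsilon=L_Q\Delta/\xi$ the *drift ratio*. An *epoch* starts at a time $t_z$ at which some agent samples, and it ends at the next such time. If $t^i\in[t_z-\Delta,t_z]$ is agent $i$'s latest sample time, then the epoch's data are
$$A=\sum_iP_iQ(t^i),\qquad a=\sum_iP_ir(t^i).$$

**Lemma 1.** We have $A=\bar Q+E$, where $\bar Q$ satisfies Assumption 1 and $\|E\|\le\varepsilon\xi/2$. If $\varepsilon\le1$, then exactly one $\hat x\in\mathcal X$ satisfies $\langle A\hat x+a,y-\hat x\rangle\ge0$ for all $y\in\mathcal X$, and
$$\|\hat x-x^*(t_z)\|\le\frac\Delta\xi\Big(L_Q\max_{y\in\mathcal X}\|y\|+L_r\Big).\tag{1}$$

*Proof.* Take $\bar Q=\frac12(Q(t_z-\Delta)+Q(t_z))$. Then
$$E=\frac12\int_{t_z-\Delta}^{t_z}\Big(\sum_i\operatorname{sgn}(t^i-t)P_i\Big)\dot Q(t)\,dt,$$
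and the matrix in parentheses has norm at most one. For $\varepsilon\le1$ the map $x\mapsto Ax+a$ is thus strongly monotone, which gives existence and uniqueness of $\hat x$. Integrating from $t^i$ to $t_z$ in the same way gives $\|A-Q(t_z)\|\le L_Q\Delta$ and $\|a-r(t_z)\|\le L_r\Delta$. Adding the variational inequalities for $\hat x$ and $x^*(t_z)$ gives (1). ∎

## III. Asynchronous Update Law

We use the update law of [1]. Ticks $k$ are counted from the start of an epoch. The true state is $x(k)$. Agent $i$ holds a copy $x^i(k)$ whose $j$th block is $x_j(\tau^i_j(k))$, where $\tau^i_i(k)=k$.

**Algorithm 1.** At each tick in a set $\mathcal K^i$, agent $i$ sets
$$x_i(k+1)=\Pi_{\mathcal X_i}\big[x_i(k)-\gamma\big(A^{[i]}x^i(k)+a_i\big)\big].$$
At every other tick, $x_i(k+1)=x_i(k)$.

**Assumption 5.** Each $\mathcal K^i$ meets every set of $B$ consecutive ticks, and $k-B<\tau^i_j(k)\le k$.

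Call an epoch *safe* if, for every sufficiently small $\gamma>0$, every run of Algorithm 1 on that epoch's data converges when continued indefinitely under Assumption 5.

**Problem 2.** Find the *tolerance* $\varepsilon^*(\kappa,B)$. This is the supremum of those $\varepsilon_0\in[0,1]$ for which every epoch of every instance with drift ratio at most $\varepsilon_0$ is safe, whatever the number of agents.

## IV. Convergence and Divergence of Algorithm 1

For $0<\theta<\pi/2$, define $\beta(\theta)$ and $\mu(\theta)>0$ by
$$\beta(\theta)=\frac{2\theta}{\pi+2\theta},\qquad \mu(\theta)^2=\max\Big\{1-\cot^2\theta,\ \ \sin^2\theta\,\frac{\sqrt3-\sin2\theta}{\sqrt3+\sin2\theta}\Big\}.$$
For finite $\kappa$, set
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad\theta_-=\arcsin\rho,\qquad\theta_+=\inf\{\theta:\mu(\theta)>\rho\},\qquad\beta_\pm(\kappa)=\beta(\theta_\pm).$$
In particular,
$$\beta_-(\kappa)=1-\frac{\pi}{4\arctan\sqrt\kappa},$$
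and we set $\beta_-(\infty)=1/2$.

### A. Convergence

**Theorem 1.** Let Assumptions 1–5 hold, and suppose that either

(a) $\varepsilon<2/(1+\sqrt B)$, or

(b) $\kappa<\infty$, $\mu(\theta)>\rho$, and $\varepsilon\le c(\kappa,\theta)B^{-\beta(\theta)}$, for a suitable constant $c(\kappa,\theta)\in(0,1]$.

Then for every sufficiently small $\gamma$ there are $C>0$ and $\lambda\in(0,1)$ such that every run satisfies $\|x(k)-\hat x\|\le C\lambda^k$. In case (b), any $\gamma\le1/(8\kappa\xi\sqrt NB)$ suffices.

*Proof.* See Appendix B. ∎

The constants depend on the epoch only through an upper bound on $\|A\|$. Adding (1) therefore bounds the tracking error for Problem 1.

### B. Divergence

**Theorem 2.** Let $\kappa\in(1,\infty]$. For all sufficiently large $B$ there is an instance satisfying Assumptions 1–4, with scalar blocks, $\mathcal X=[-1,1]^N$, $r\equiv0$, and
$$\varepsilon\le C_\kappa B^{-\beta_-(\kappa)},$$
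that has the same matrix $A$ in every epoch and the following property. For every sufficiently small $\gamma$ and every $x(0)\ne0$, some schedule satisfying Assumption 5, with no communication delays, makes $x(k)$ reach the boundary of $\mathcal X$ infinitely often.

*Proof.* See Appendix C. ∎

In these examples a wave of fast computation travels around a ring of agents. Fast agents have small gradients, and slow agents barely move. The state thus circulates while making very little descent, and a small asymmetry in $A$ outweighs that descent.

**Remark 1.** Here $x^*(t)=\hat x=0$ and $A+A^T\succ0$. Hence the convergence claim in [1, Lemma 1], which does not restrict $L_Q\Delta$, needs a further hypothesis. Its proof identifies the update direction with the gradient of the aggregate objective, which requires $A$ to be symmetric. Theorem 1 supplies a hypothesis under which the iterates converge, with limit $\hat x$.

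### C. The Tolerance

**Theorem 3.** There is an absolute constant $C$ such that, for all $B\ge1$,
$$\frac2{1+\sqrt B}\le\varepsilon^*(\infty,B)\le\frac C{\sqrt B}.$$
For $1<\kappa<\infty$ and every $\beta>\beta_+(\kappa)$,
$$c_{\kappa,\beta}\,B^{-\beta}\le\varepsilon^*(\kappa,B)\le C_\kappa\,B^{-\beta_-(\kappa)}.$$
The exponents satisfy $0<\beta_-\le\beta_+<1/2$ and
$$\beta_\pm(\kappa)=\frac{\kappa-1}\pi+O\big((\kappa-1)^2\big)\quad(\kappa\to1),\qquad \beta_\pm(\kappa)=\frac12-\frac1{\pi\sqrt\kappa}+O(\kappa^{-1})\quad(\kappa\to\infty).$$

*Proof.* The bounds follow from Theorems 1 and 2. Small values of $B$ are absorbed into the constants because $\varepsilon^*\le1$.

Since $\mu(\theta)\le\sin\theta$, we have $\theta_-\le\theta_+$. The first term in $\mu$ gives
$$\frac{2\sqrt\kappa}{\kappa+1}\le\cot\theta_+\le\cot\theta_-=\frac{2\sqrt\kappa}{\kappa-1}.$$
This proves $\beta_+<1/2$ and the expansion as $\kappa\to\infty$. The second term gives $\mu(\theta)=\theta+O(\theta^2)$ as $\theta\to0$. Thus $\theta_\pm=\rho+O(\rho^2)$, which proves the other expansion. ∎

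## V. Numerical Values

Table I evaluates the formulas for the exponents, rounded to three decimals.

**Table I.** Bounds on the decay exponent of the tolerance.

| $\kappa$ | 1.1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| $\beta_-$ | 0.029 | 0.178 | 0.250 | 0.379 | 0.466 |
| $\beta_+$ | 0.031 | 0.304 | 0.353 | 0.400 | 0.467 |

## VI. Conclusion

A sampling interval of order $\xi/(L_Q\sqrt B)$ guarantees convergence, and in the worst case a longer one cannot be compensated by reducing the stepsize. Bounded conditioning lowers the power of $B$ but does not remove it.

We have not determined the exact exponent at a fixed finite $\kappa$. It would equal $\beta_-(\kappa)$ if $\cot\theta$ could be replaced by $\cos\theta$ in Lemma 2(i) below, which we conjecture. Our examples also use adversarial schedules and a number of agents that depends on $B$. The tolerance for a fixed number of agents is not addressed here.

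## Appendix

### A. Technical Lemmas

Fix $\theta\in(0,\pi/2)$, and put $s=\frac12+\frac\theta\pi$ and $\sigma=2s-1$. For $p\ge0$ let $\|u\|_p^2=\frac1{2\pi}\int|\omega|^{2p}|\hat u(\omega)|^2d\omega$, so that $\|\cdot\|_0$ is the $L^2$ norm. Write $[u](t,t')=u(t')-u(t)$. By Plancherel's theorem,
$$\langle u,v\rangle_s=\int[u][v]\,d\nu,\qquad d\nu=\mathbf 1_{t<t'}J(t'-t)\,dt\,dt',\qquad J(h)=\frac{\Gamma(1+2s)\cos\theta}{\pi|h|^{1+2s}}.\tag{2}$$
Consequently, composition with an $L$-Lipschitz map multiplies $\|\cdot\|_s$ by at most $L$.

The first lemma concerns an idealized agent whose variable $x$ moves only when its residual $g$ vanishes. It shows that $x$ and $g$ cannot be nearly parallel, however the agent's pauses are arranged.

**Lemma 2.** Let $\Omega$ be a finite union of bounded open intervals with disjoint closures. Let $x,g:\mathbb R\to\mathbb R$ be Lipschitz and compactly supported. Suppose that $x$ is constant on each component of $\Omega$ and that $\operatorname{supp}g\subset\Omega$. Then

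(i) $|\langle x,g\rangle_s|\le\cot\theta\,\|x\|_s\|g\|_s$, and

(ii) $\|x-g\|_s^2\ge\sin^2\theta\,\frac{1-q}{1+q}\|x\|_s^2$, where $q=\sin(2\theta)/\sqrt3$.

In particular, $\|x-g\|_s\ge\mu(\theta)\|x\|_s$.

*Proof of (i).* Let $0<\delta<\operatorname{dist}(\operatorname{supp}g,\partial\Omega)$ and $h(t)=-t/(\pi(t^2+\delta^2))$, so that $\hat h(\omega)=i\operatorname{sgn}(\omega)e^{-\delta|\omega|}$. For $\tau\in\operatorname{supp}g$, put
$$h_\tau(t)=h(t-\tau),\qquad\phi_\tau(t)=\operatorname{sgn}(t-\tau)\,|x(t)-x(\tau)|.$$
We claim that for all $t<t'$,
$$\big(|[x]|-[\phi_\tau]\big)\,[h_\tau]\ge0.\tag{3}$$
There are three cases.

- If $t$ or $t'$ is within $\delta$ of $\tau$, then it lies in the component containing $\tau$, and the first factor vanishes.
- Otherwise, if both lie on the same side of $\tau$, then both factors are nonnegative, by the triangle inequality and the monotonicity of $h_\tau$ there.
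- Otherwise they lie on opposite sides, and both factors are nonpositive.

Integrate (3) against $d\nu$ and $|g(\tau)|\,d\tau$. Since $|\hat h|\le1$ and $\||g|\|_s\le\|g\|_s$, this gives
$$\int|g(\tau)|\langle\phi_\tau,h_\tau\rangle_s\,d\tau\le\int|[x]|\;[h*|g|]\,d\nu\le\|x\|_s\|g\|_s.$$
The multiplier $|\omega|^{2s}$ sends $h$ to $-\pi^{-1}\Gamma(1+2s)\operatorname{Im}(\delta-it)^{-1-2s}$. As $\delta\to0$, this tends to $\tan\theta\operatorname{sgn}(t)J(t)$. Because $\phi_\tau$ vanishes within a fixed distance of $\tau$, dominated convergence shows that the left side tends to
$$\tan\theta\int|[x]|\,\big(|g(t)|+|g(t')|\big)\,d\nu\ \ge\ \tan\theta\,|\langle x,g\rangle_s|.$$

*Proof of (ii).* The operator
$$\mathcal Lu(t)=2\int_0^\infty\big(u(t+h)-u(t)-h\dot u(t)\big)J(h)\,dh$$
has symbol $(-i\omega)^{2s}/\sin\theta$. Thus the form $\mathcal E(u,v)=-\langle\mathcal Lu,v\rangle$ on $H^s(\mathbb R)$ satisfies
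$$\mathcal E(u,u)=\|u\|_s^2,\qquad|\mathcal E(u,v)|\le\|u\|_s\|v\|_s/\sin\theta.$$
Let $V$ be the closure of $C_c^\infty(\Omega)$ in $H^s(\mathbb R)$. The Lax–Milgram theorem gives $w\in V$ such that $p=x-w$ satisfies $\mathcal E(p,v)=0$ for all $v\in V$. Then $\|p\|_s^2=\mathcal E(p,x-g)$, so
$$\|x-g\|_s\ge\sin\theta\,\|p\|_s.\tag{4}$$

Let $\psi(t,t')=w(t')$ if $t'$ lies in a component of $\Omega$ that does not contain $t$, and let $\psi=0$ otherwise. Put $Z=[x]-\psi$. For $t'\in\Omega$ we have $-\mathcal L^*x(t')=2\int_{t<t'}[x]\,J(t'-t)\,dt$. Hence $\mathcal E(w,x)=2\int[x]\psi\,d\nu$, and
$$\|p\|_s^2=\mathcal E(p,x)=\|x\|_s^2-\mathcal E(w,x)=\|Z\|_{L^2(\nu)}^2-\|\psi\|_{L^2(\nu)}^2.\tag{5}$$
It suffices to prove $\|\psi\|\le q\|Z\|$ in $L^2(\nu)$. Indeed, this gives $\|x\|_s\le(1+q)\|Z\|$, and then (4) and (5) give (ii).

Fix a component of $\Omega$, scaled to be $I=(0,1)$, and let
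$$\bar J(h)=\int_h^\infty J=\pi^{-1}\Gamma(2s)\cos\theta\,h^{-2s}.$$
On $I$, the equation $\mathcal Lp=0$ reads $\mathcal L(w\mathbf 1_I)=2F$, where $F(t)=\int_1^\infty Z(t,t')J(t'-t)\,dt'$. By the Cauchy–Schwarz inequality,
$$\frac{F(t)^2}{\bar J(1-t)}\le\int_1^\infty Z(t,t')^2J(t'-t)\,dt'.\tag{6}$$
The solution is given by the Green function of a one-sided stable process (compare [11]):
$$w(t)=-\frac{2\sin\theta}{\Gamma(2s)}\int_0^1\big((1-t)^\sigma t'^\sigma-(t'-t)_+^\sigma\big)F(t')\,dt',\qquad t\in I.\tag{7}$$

To verify (7), first take $F\in C_c^\infty(I)$. The right side is smooth on $[0,1)$, vanishes at $0$, and is a multiple of $(1-t)^\sigma$ near $1$. Its extension by zero lies in $V$ because $\sigma>s-\frac12$. It solves the equation because $\mathcal L$ uses only values to the right and sends $(t'-\cdot)_+^\sigma$ to $\Gamma(2s)/\sin\theta$ times the point mass at $t'$. Coercivity gives uniqueness. The formula extends by density to all $F$ with $\int F^2/\bar J(1-t)<\infty$, using the kernel bound below and the inequality $\int v^2\bar J(1-t)\,dt\le\|v\|_s^2$ for $v$ supported in $[0,1]$.

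Put $u=(1-t)t'$ and $v=t(1-t')$. By (7), the map $F/\bar J(1-\cdot)^{1/2}\mapsto w\bar J^{1/2}$ has kernel $-\pi^{-1}\sin(2\theta)K$, where
$$K=v^{-s}\big(u^\sigma-(u-v)_+^\sigma\big).$$
The bracket is at most $v^\sigma$ if $u\le v$, and at most $vu^{\sigma-1}$ if $u>v$. In both cases $K^2\le\max\{u,v\}^{\sigma-1}\le1/\max\{u,v\}$. Therefore
$$\iint K^2\le2\iint_{0<t'<t<1}\frac{dt\,dt'}{t(1-t')}=\frac{\pi^2}3.$$
It follows that $\int_Iw^2\bar J(t)\,dt\le q^2\int_IF^2/\bar J(1-t)\,dt$. Summing over components and using (6) gives $\|\psi\|\le q\|Z\|$. ∎

**Lemma 3.** Let $x,g:\mathbb R\to\mathbb R^d$ be Lipschitz and compactly supported. Let $(p_j)_{j\in\mathbb Z}$ satisfy $p_{j+1}-p_j\ge1$. Then $\mu(\theta)\|x\|_s\le\|x-g\|_s+C_\theta\sqrt{\mathcal R}$, where
$$\mathcal R=\|\dot x\|_0^2+\|\dot g\|_0^2+\sum_j\|g(p_j)\|^2+\sum_j\Big(\int_{p_j}^{p_{j+1}}\|\dot x\|\Big)^2.$$

*Proof.* Let $\tilde x$ agree with $x$ at each $p_j$, be linear on $[p_j,p_j+\frac13]$, and be constant on $[p_j+\frac13,p_{j+1}]$. Fix a smooth function $\chi$ supported in $(-\frac13,\frac23)$ and equal to one near $[0,\frac13]$. Put $\tilde g=g-\sum_j\chi(\cdot-p_j)g$. Applying Lemma 2 to each coordinate gives $\mu(\theta)\|\tilde x\|_s\le\|\tilde x-\tilde g\|_s$.

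Each of $x-\tilde x$ and $g-\tilde g$ is a sum of pieces $w_j$, one for each $j$, whose supports have disjoint interiors. In each case,
$$\sum_j\big(\|\dot w_j\|_{L^1}^2+\|\dot w_j\|_{L^2}^2\big)\le C\mathcal R.$$
At most two of the $[w_j](t,t')$ are nonzero, so $\|\sum_jw_j\|_s^2\le2\sum_j\|w_j\|_s^2$. Splitting frequencies at $|\omega|=1$ and using $\frac12<s<1$ gives $\|w_j\|_s^2\le C_\theta\|\dot w_j\|_{L^1}^2+\|\dot w_j\|_{L^2}^2$. The triangle inequality completes the proof. ∎

### B. Proof of Theorem 1

Scale so that $\xi=1$, and translate so that $\hat x=0$. The update direction becomes $Ax+b$, with $\langle b,y\rangle\ge0$ on $\mathcal X$. Put $e=\varepsilon/2\le1/2$ and $f(x)=\frac12x^T\bar Qx+b^Tx$. On $\mathcal X$,
$$\tfrac12\|x\|^2\le f(x)\le\langle Ax+b,x\rangle.$$
Let $\Lambda\ge\|A\|$ and suppose that $\eta:=\gamma\Lambda\sqrt NB\le1/4$. In case (b) take $\Lambda=2\kappa$. Fix $2B\le k_0<k_1$, write $v(k)=x(k+1)-x(k)$, and define
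$$S(k)=\sum_{\tau=k-B}^{k-1}\|v(\tau)\|^2,\qquad W(k)=S(k)+S(k-B),\qquad D=\frac1\gamma\sum_{k=k_0-2B}^{k_1-1}\|v(k)\|^2.$$

*Step 1: Descent.* Let $u_i(k)=A^{[i]}(x^i(k)-x(k))$ be the error due to delays. Since $\|x^i(k)-x(k)\|^2\le BS(k)$,
$$\gamma\sum_{k=k_0}^{k_1-1}\|u(k)\|^2\le\eta^2D.\tag{8}$$
At each tick the projection inequality gives $\langle Ax+b+u,v\rangle\le-\|v\|^2/\gamma$. Also,
$$f(x+v)-f(x)+\langle E(x+v/2),v\rangle=\langle Ax+b,v\rangle+\tfrac12\langle Av,v\rangle.$$
Let $\mathcal W=\sum_{k=k_0}^{k_1-1}\langle E(x(k)+v(k)/2),v(k)\rangle$. Summing and using (8) gives
$$f(x(k_1))+(1-2\eta)D\le f(x(k_0))+W(k_0)/\gamma+|\mathcal W|.\tag{9}$$

*Step 2: An error bound.* For $k\ge2B$, let $k^i\in[k-B,k-1]$ be agent $i$'s last update before $k$. Testing its projection inequality at $0\in\mathcal X_i$ gives
$$\big\langle v_i(k^i)+\gamma\big(A^{[i]}x^i(k^i)+b_i\big),\,x_i(k)\big\rangle\le0.$$
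Sum over $i$ and use $\|x^i(k^i)-x(k)\|^2\le2BW(k)$. With $R(k)=\sqrt{S(k)}+\eta\sqrt{2W(k)}$, we obtain $\gamma\langle Ax(k)+b,x(k)\rangle\le R(k)\|x(k)\|$. Thus $\|x(k)\|\le R(k)/(\gamma(1-e))$, and
$$f(x(k))\le\frac{C\,W(k)}{\gamma^2},\qquad\gamma\sum_{k=k_0}^{k_1}\|x(k)\|^2\le\Big(\frac{1+2\eta}{1-e}\Big)^2BD.\tag{10}$$

*Step 3: Case (a).* By (10) and the Cauchy–Schwarz inequality,
$$|\mathcal W|\le(1+2\eta)\frac{e\sqrt B}{1-e}\,D.$$
Condition (a) says that $e\sqrt B/(1-e)<1$. For small $\eta$, (9) and (10) therefore give
$$D\le C'W(k_0),\tag{11}$$
where $C'$ is independent of $k_0$, $k_1$, and the run.

*Step 4: Case (b).* In this step, constants $C$ depend only on $\kappa$ and $\theta$. Let $y(t)$ be the piecewise linear path with $y(\gamma k)=x(k)$ for $k_0\le k\le k_1$ and $y=0$ outside $(\gamma k_0-1,\gamma k_1+1)$. Put $D'=D+\|x(k_0)\|^2+\|x(k_1)\|^2$. Then $\|\dot y\|_0^2\le D'$, and (10) gives $\|y\|_0^2\le9BD'$.

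The map
$$T(x)=\Pi_{\mathcal X}\Big[x-\tfrac2{\kappa+1}(Ax+b)\Big]$$
fixes $0$ and is $(\rho+e)$-Lipschitz. Choose $c(\kappa,\theta)$ so that $\rho+e\le(\rho+\mu(\theta))/2$. Let $g=y-T(y)$, so that $\|\dot g\|_0\le2\|\dot y\|_0$.

For $z$ in a closed convex set $\mathcal Z$ and any vector $w$, the ratio $\|z-\Pi_{\mathcal Z}[z-hw]\|/h$ is nonincreasing in $h>0$ [12, Lemma 1]. Since $\gamma\le2/(\kappa+1)\le1$, it follows that
$$\|g_i(\gamma k)\|\le\|v_i(k)\|/\gamma+\|u_i(k)\|\qquad\text{for }k\in\mathcal K^i\cap[k_0,k_1).\tag{12}$$

Split agent $i$'s updates in $[k_0,k_1)$ into consecutive groups of $m=\lceil1/\gamma\rceil$. From every second complete group, select the time $\gamma k$ that minimizes $\|g_i(\gamma k)\|$. Add the times $\gamma k_0-l$ and $\gamma k_1+l$ for integers $l\ge1$, where $g$ vanishes. The resulting points $p^i_j$ are at least one apart. By (8) and (12),
$$\sum_{i,j}\|g_i(p^i_j)\|^2\le\frac2m\sum_{k=k_0}^{k_1-1}\big(\gamma^{-2}\|v(k)\|^2+\|u(k)\|^2\big)\le3D.$$
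Agent $i$ makes at most $3m\le6/\gamma$ updates between consecutive points. By the Cauchy–Schwarz inequality, the squared variations of $y_i$ on these intervals sum, over all $i$ and $j$, to at most $CD'$.

Apply Lemma 3 to each pair $(y_i,g_i)$, and combine the results with Minkowski's inequality. This gives
$$\mu(\theta)\|y\|_s\le\|T(y)\|_s+C\sqrt{D'}\le(\rho+e)\|y\|_s+C\sqrt{D'}.$$
Hence $\|y\|_s^2\le CD'$, with no dependence on $B$ or $N$.

The sum $\mathcal W$ differs from $\int_{\mathbb R}\langle Ey,\dot y\rangle\,dt$ by at most $eD'$. By Plancherel's theorem and Hölder's inequality,
$$\Big|\int_{\mathbb R}\langle Ey,\dot y\rangle\,dt\Big|\le e\|y\|_{1/2}^2\le e\|y\|_s^{1/s}\|y\|_0^{2-1/s}\le CeB^{1-1/(2s)}D'.$$
Since $1-1/(2s)=\beta(\theta)$, a small enough $c(\kappa,\theta)$ gives $|\mathcal W|\le D'/4$. Using $f(x)\ge\frac12\|x\|^2$ in (9), and then (10), again yields (11).

*Step 5: The rate.* Let $k_1\to\infty$ in (11). The tails $U(k)=\sum_{\tau\ge k}\|v(\tau)\|^2$ are finite and satisfy
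$$U(k-2B)\le\gamma C'\big(U(k-2B)-U(k)\big),\qquad U(0)\le2\gamma C'B\operatorname{diam}(\mathcal X)^2.$$
They therefore decay geometrically. By (10), so does $\|x(k)\|$. ∎

### C. Proof of Theorem 2

Functions in this section are defined on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, and their norms are $L^2$ norms. We write $x_{(1)}$ for the part of $x$ with frequencies $\pm1$. The next lemma turns a test path with little descent into an unstable system. The path need not solve any equation.

**Lemma 4.** Let $\mathcal Q$ be a Fourier multiplier with a bounded symbol $q_j=q_{-j}\ge\xi>0$. Let $d$ be a positive step function, and let $x\in H^1(\mathbb T)$ be real with $x_{(1)}\ne0$. Put
$$\mathcal I=\int_{\mathbb T}\Big(\frac{\dot x^2}d+d\,(\mathcal Qx)^2\Big)dt.$$
For large odd $M$ there are real circulant $M\times M$ matrices $Q_0$ and $E_0$ such that:

- $Q_0$ is symmetric, with eigenvalue $q_j$ on Fourier mode $j$ for $|j|<M/2$;
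- $E_0$ vanishes on all modes except $\pm1$, and $\|E_0\|\le2\mathcal I/\|x_{(1)}\|^2$;
- the following system has an exponentially growing solution:
$$\dot z_l=-d(t+2\pi l/M)\,\big((Q_0+E_0)z\big)_l,\qquad l=1,\dots,M.\tag{13}$$

*Proof.* The operator $\mathcal T=\partial_t+d\mathcal Q$ on $L^2(\mathbb T)$, with domain $H^1$, has compact resolvent. For real $y$ we have $\int\dot y\,\mathcal Qy=0$. Thus $\mathcal Ty=0$ implies $\int\dot y^2/d=0$, and then $y=0$. So $\mathcal T$ is invertible.

Let $\phi=\dot x_{(1)}$, and solve $\dot y/d+\mathcal Qy=-\phi$. Testing this equation with $\dot y$ and with $\dot x$ gives
$$\int\frac{\dot y^2}d\le\|x_{(1)}\|\,\|y_{(1)}\|,\qquad\|x_{(1)}\|^2=-\int\dot y\Big(\frac{\dot x}d-\mathcal Qx\Big)\le\Big(\mathcal I\int\frac{\dot y^2}d\Big)^{1/2}.$$
Hence $\|\phi\|/\|y_{(1)}\|\le\mathcal I/\|x_{(1)}\|^2$.

For small $\lambda>0$, the same bound holds within a factor of two for $y^\lambda=-(\mathcal T+\lambda)^{-1}(d\phi)$. Let $\mathcal M$ be the multiplier supported on frequencies $\pm1$ with $\mathcal My^\lambda=\phi$, and put $\mathcal A=\mathcal Q+\mathcal M$. Then $-\lambda$ is an isolated eigenvalue of $\partial_t+d\mathcal A$.

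Let $\mathcal A_M$ have the $M$-periodic symbol that agrees with the symbol of $\mathcal A$ for $|j|<M/2$. As a map $H^1\to L^2$, the difference $\mathcal A_M-\mathcal A$ has norm $O(1/M)$. The resolvents therefore converge uniformly on a small circle around $-\lambda$, and so do the spectral projections. For large $M$, the operator $\partial_t+d\mathcal A_M$ thus has an eigenfunction $Y$ with eigenvalue $-\lambda_M$, where $\operatorname{Re}\lambda_M>0$.

Finally, $\mathcal A_M$ is a real linear combination of shifts by multiples of $2\pi/M$. Hence $z_l(t)=e^{\lambda_Mt}Y(t+2\pi l/M)$ solves (13) for the corresponding circulant matrices. ∎

*Step 1: A density with controlled phases.* For $0<\alpha<1$, let $m$ be the probability density on $(0,\pi/8)$ proportional to $u^{\alpha-1}(1-8u/\pi)$. For $j\ge1$, write $\int m(u)e^{iju}du=m_je^{i\varphi_j}$ with $m_j\ge0$.

The function $(1-8|u|/\pi)_+$ is the Fourier transform of a Fejér density $\mathcal F\ge0$. Thus $m_je^{i\varphi_j}$ is a fixed positive multiple of
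$$\int|j+\omega|^{-\alpha}e^{i\pi\alpha\operatorname{sgn}(j+\omega)/2}\,\mathcal F(\omega)\,d\omega.$$
Both signs carry positive weight, so
$$|\varphi_j|<\pi\alpha/2,\qquad m_j\ge cj^{-\alpha}.\tag{14}$$

For $0\le w\le\pi/2$, let $G_w=\{|t|<w\}\cup\{|t-\pi|<w\}$. Let $H_w$ equal $1$ on the first arc, $-1$ on the second, and $0$ elsewhere. Its cosine coefficients are $4\sin(jw)/(\pi j)$ for odd $j$, and zero for even $j$.

*Step 2: The test path for finite $\kappa$.* Take $\alpha=\theta_-/\pi<1/2$ and
$$x=\int H_{\pi/4+u}\,m(u)\,du,\qquad g=\int H_{\pi/4-u}\,m(u)\,du.$$
Then $\dot x=0$ on $G=G_{\pi/4}$, and $g=0$ off $G$. Moreover $g=\mathcal Qx$, where $q_j=1$ for even $j$ and
$$q_j=\frac{\sin(j\pi/4-\varphi_j)}{\sin(j\pi/4+\varphi_j)}=\tan\Big(\frac\pi4\pm\varphi_j\Big)\qquad\text{for odd }j\ge1.$$
Since $\tan(\pi/4+\theta_-/2)=\sqrt\kappa$, (14) gives $\xi<q_j<\kappa\xi$ with $\xi=\kappa^{-1/2}$.

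Let $x^\delta$ and $g^\delta=\mathcal Qx^\delta$ be the moving averages over $[t-\delta,t+\delta]$. Set $d=1/\delta$ within distance $\delta$ of $\mathbb T\setminus G$, and set $d=1/(B\delta)$ elsewhere. At distance $u$ from $\partial G$,
$$|\dot x^\delta|\le C\max\{u,\delta\}^{\alpha-1},\qquad|g^\delta|\le C\max\{u,\delta\}^\alpha.$$
Where $d=1/(B\delta)$, we have $\dot x^\delta=0$. Where $d=1/\delta$, we have $g^\delta=0$ unless $u\le\delta$. The test path $x^\delta$ therefore gives
$$\mathcal I\le C\Big(\delta^{2\alpha}+\frac1{B\delta}\Big).$$
Choosing $\delta=B^{-1/(1+2\alpha)}$ yields $\mathcal I\le CB^{-\beta_-(\kappa)}$. Also, $x^\delta_{(1)}\to x_{(1)}\ne0$ as $B\to\infty$.

*Step 3: The test path for $\kappa=\infty$.* Take $\alpha=3/5$ and $G=G_{\pi/6}$. Let $x=\frac3\pi\int_{\pi/6}^{\pi/2}H_w\,dw$, which is Lipschitz with $\dot x=0$ on $G$. Define $g(t)=m(\pi/6-|t|)$ for $|t|<\pi/6$, with $g(t+\pi)=-g(t)$ and $g=0$ off $G$. Then $g\in L^2$ because $\alpha>1/2$.

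For odd $j$, the cosine coefficients of $x$ and $g$ are
$$\frac{12}{\pi^2j^2}\cos\frac{j\pi}6\qquad\text{and}\qquad\frac{4m_j}\pi\cos\Big(\frac{j\pi}6-\varphi_j\Big).$$
If $3\nmid j$, then the ratio of the second to the first is $\frac\pi3j^2m_j(\cos\varphi_j\pm\sin\varphi_j/\sqrt3)$. Since $|\varphi_j|<3\pi/10<\pi/3$, (14) bounds these ratios below by an absolute constant, which we call $2\xi$.

For a large integer $n$, let $q_j$ be this ratio for odd $j\le n$ with $3\nmid j$. Let $q_j=n^2$ for all other $j\ge0$. Let $g^n$ be the $n$th Fourier partial sum of $g$, and use the test path $x^n=\mathcal Q^{-1}g^n$. Then $g^n\to g$ in $L^2$. Also $x^n\to x$ in $H^1$, because the frequencies divisible by three contribute $O(1/n)$.

Set $d=B^{-1/2}$ on $G$ and $d=B^{1/2}$ off $G$. As $n\to\infty$,
$$\mathcal I\to B^{-1/2}\big(\|\dot x\|^2+\|g\|^2\big).$$
Fix $n$ large enough that $\mathcal I\le CB^{-1/2}$.

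*Step 4: Realization by sampling.* In both cases, Lemma 4 gives $\|E_0\|\le C_\kappa B^{-\beta_-(\kappa)}$. Split $E_0=E_s+E_a$ into symmetric and skew-symmetric parts, and define
$$F=\begin{bmatrix}E_s&E_a\\-E_a&-E_s\end{bmatrix},\qquad Q(t)=\begin{bmatrix}Q_0&0\\0&Q_0\end{bmatrix}+\cos(\pi t)F.$$
The matrix $F$ is symmetric and has norm $\|E_0\|$. It acts only on the modes $\pm1$, where $Q_0$ has eigenvalue $q_1$. That eigenvalue is independent of $B$ and lies strictly between $\xi$ and $\kappa\xi$. So Assumption 1 holds for large $B$.

Let the first $M$ agents sample at the even integers and the other $M$ at the odd integers. Then $\varepsilon=2\pi\|E_0\|/\xi$, and in every epoch
$$A=\begin{bmatrix}Q_0+E_s&E_a\\E_a&Q_0+E_s\end{bmatrix}.$$
This matrix acts as $Q_0+E_0$ on vectors $(z,z)$. After rescaling time in (13), we obtain an unstable periodic system $\dot x=-\mathsf D(t)Ax$. Here $\mathsf D$ is diagonal and piecewise constant, with entries in $\{1,1/B\}$.

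Permute $A$ into block triangular form with irreducible diagonal blocks. The period map has the same block triangular form, so one diagonal block is unstable. Keep only that block's agents and the corresponding principal submatrix of $Q(t)$. All assumptions persist, and $A$ is now irreducible.

*Step 5: The schedule.* Let $\mathsf T$ be the period of $\mathsf D$, and form a cycle of $\lfloor\mathsf T/(\gamma B)\rfloor$ groups of $B$ ticks. In group $j$, agent $i$ updates at every tick if $\mathsf D_{ii}(j\gamma B)=1$, and only at the first tick otherwise. Without projection, the group acts as
$$I-\gamma B\,\mathsf D(j\gamma B)A+O(\gamma^2).$$
This is an Euler scheme, so the cycle's matrix $\Phi_\gamma$ tends to the period map as $\gamma\to0$. For all small $\gamma$, its spectral radius exceeds one. The vectors with bounded $\Phi_\gamma$-orbits then form a proper subspace $\mathcal S$.

Let $x\ne0$. Put $M_0=I-\gamma A$, which is a tick at which all agents update. Put $M_i=(I-\gamma P_iA)M_0$, which is such a tick followed by an update of agent $i$ alone. Consider the span of the images of $x$ under all products of these matrices. Since $M_0$ and $A$ are invertible, this span is invariant under $A$ and under every $P_i$. By irreducibility it is the whole space. Thus some product moves $x$ out of $\mathcal S$.

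Run that product, and then repeat the cycle. The unprojected iterates are unbounded. The projected iterates agree with them until they first leave $\mathcal X$, and at that tick the projected iterate lies on the boundary. Restart the construction from that nonzero point. Each segment begins with a tick at which all agents update, so the concatenated schedule satisfies Assumption 5. ∎
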